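# The Exact Approximability of Gradual SDN Upgrades Under Falling Prices

Claude

*Autonomous unpublished manuscript*

**Abstract**—An Internet service provider (ISP) that migrates to software-defined networking (SDN) on a fixed budget must choose both the routers to replace and the dates. The best known approximation ratio for maximizing the resulting programmable traffic is $1-1/e$, but the matching hardness proof uses a single period. We ask what the right ratio is when prices actually fall. For every fixed family of price curves with bounded first-to-last price ratio, and every family of traffic curves, we determine it exactly. A greedy algorithm with partial enumeration attains an explicit constant $\alpha$, and any larger constant is NP-hard. We characterize the curves for which $\alpha>1-1/e$. We also prove that $\alpha<e^{-1/e}\approx0.692$ always, and that this bound cannot be lowered. Over five years with 22% annual traffic growth, a constant annual price drop gives $\alpha>1-1/e$ exactly when it lies between about 12.9% and 69.0%. For flat traffic and slow exponential price decay over a long horizon, $\alpha$ tends to $0.648\ldots$, the positive fixed point of the binary entropy function in nats.

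**Index Terms**—Software-defined networks, upgrade scheduling, budgeted coverage, hardness of approximation.

## I. INTRODUCTION

### Motivation

A flow becomes *programmable* once some router on its path supports SDN. Poularakis, Iosifidis, Smaragdakis and Tassiulas [1] formulated the programmable traffic maximization (PTM) problem, in which one budget is spent over several periods while equipment gets cheaper and traffic grows. They obtained the ratio $1-1/e-\epsilon$ and showed that exceeding $1-1/e$ is NP-hard.

This appears to close the problem. However, their hard instances have one period, whereas the reason to plan a migration is that prices differ between periods. Their evaluation, for instance, lets prices fall by 40% and traffic grow by 22% per year.

A small example suggests that this matters. In a hard coverage instance, $k$ hidden nodes intercept all the traffic, but an efficient algorithm intercepts only about a fraction $1-e^{-j/k}$ with $j$ nodes. Take two periods with one unit of traffic each, and a node price of $1$ followed by $0.4$.

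- With budget $0.4k$, buying the hidden nodes late earns $1$. An algorithm that copies this timing earns $0.632$. By buying early instead, it earns $2(1-e^{-0.4})\approx0.659$.
- With budget $k$, buying the hidden nodes early earns $2$. Copying the timing earns $1.264$. Buying $0.84k$ nodes early and $0.4k$ late earns $1.279$.

An algorithm that cannot find the right nodes can thus recover part of its loss by changing the dates. We ask: *given how prices and traffic evolve, what is the best ratio achievable in polynomial time, and how much can falling prices help?*

### Methodology and Contributions

We associate with a price curve and a traffic curve a concave program in $T$ variables, one for each period. The program does not involve the network, yet it determines the approximability of PTM. Our contributions are the following.

- *Exact threshold.* For fixed families of curves with bounded first-to-last price ratio, the program yields a ratio $\alpha$ that is NP-hard to beat (Theorem 1) and is attained in polynomial time (Theorem 2). Different nodes and flows may follow different curves. Under randomized reductions, the hardness persists when every flow follows a unique shortest path.
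- *Range of the threshold.* We prove $1-1/e\le\alpha<e^{-1/e}$, characterize equality on the left, and show that the right end is approached (Theorem 3).
- *Geometric prices.* For traffic growth factors below $e-1$, we find exactly which constant price drops make PTM easier (Theorem 4). For flat traffic, we find the limiting threshold under slow decay (Theorem 5).

Section II defines $\alpha$. Sections III and IV prove that it is the threshold. Sections V–VII study its value, and Sections VIII and IX discuss earlier work and conclude.

## II. MODEL AND PROBLEM FORMULATION

We use the model of [1], with $N$ nodes, $F$ flows and periods $1,\dots,T$. Flow $f$ follows a given path with node set $\mathcal N_f$. Its rate $\lambda_{tf}>0$ is nondecreasing in $t$. An *upgrade* is a pair $y=(t,n)$ of a period and a node. Its price $b(y)=b_{tn}>0$ is nonincreasing in $t$. A set $X$ of upgrades has total price $b(X)$ and earns

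$$J(X)=\sum_{s=1}^T\sum_f\lambda_{sf}\,\mathbf 1\{X\text{ contains some }(t,n)\text{ with }t\le s,\ n\in\mathcal N_f\}.$$

PTM asks to maximize $J(X)$ subject to $b(X)\le B$. We denote the optimum by OPT. The rule that each node is upgraded at most once can be ignored, since keeping only its earliest upgrade preserves $J$. The function $J$ is a weighted coverage function, so it is monotone and submodular.

A *price curve* is a positive nonincreasing vector $\beta\in\mathbb R^T$. A *traffic curve* is a positive nondecreasing vector $g\in\mathbb R^T$. We write $G_t=\sum_{s\ge t}g_s$. A dummy period with $\beta_{T+1}=G_{T+1}=0$ stands for never upgrading.

**Definition 1:** Let $\mathcal B$ and $\mathcal G$ be nonempty sets of rational price and traffic curves of length $T$, with $R=\sup_{\beta\in\mathcal B}\beta_1/\beta_T<\infty$. The problem PTM$(\mathcal B,\mathcal G)$ consists of the instances in which each node's price vector is a positive multiple of a member of $\mathcal B$, and each flow's rate vector is a positive multiple of a member of $\mathcal G$. The network, paths, multiples and budget are arbitrary.

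**Definition 2:** For curves $\beta,g$ and $z\ge0$, let

$$V(z)=\max\Big\{\sum_{s=1}^T g_s\big(1-e^{-(a_1+\dots+a_s)}\big):\ a\ge0,\ \sum_{t=1}^T\beta_ta_t\le z\Big\}.\tag{1}$$

The *thresholds* are

$$\alpha(\beta,g)=\min_{1\le t\le T}\frac{V(\beta_t)}{G_t},\qquad \alpha(\mathcal B,\mathcal G)=\inf_{\beta\in\mathcal B,\ g\in\operatorname{conv}\mathcal G}\alpha(\beta,g).\tag{2}$$

The function $V$ is concave and nondecreasing, with $V(0)=0$. The threshold $\alpha(\beta,g)$ is continuous and is unchanged by rescaling either curve. Taking $a$ to be the $t$-th unit vector shows that $\alpha\ge1-1/e$.

A second form of (1) will be useful. Lay intervals of lengths $a_1,\dots,a_T$ consecutively on $[0,\infty)$. Put $\tau(u)=t$ on the $t$-th interval and $\tau(u)=T+1$ after the last one. We call such a nondecreasing function a *plan*. The objective and the spending in (1) become

$$\operatorname{val}(\tau)=\int_0^\infty e^{-u}G_{\tau(u)}\,du,\qquad \operatorname{cost}(\tau)=\int_0^\infty\beta_{\tau(u)}\,du.$$

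For $\rho,\theta>0$, define

$$\Gamma(\rho)=\max_{1\le t\le T+1}(G_t-\rho\beta_t),\qquad D(\theta)=\int_0^\infty e^{-u}\,\Gamma(\theta e^u)\,du.$$

Let $t(\rho)$ be the largest maximizer. It is nondecreasing in $\rho$ and equals $T+1$ for large $\rho$. The function $\Gamma$ is piecewise linear, and away from its breakpoints

$$\beta_{t(\rho)}=-\Gamma'(\rho),\qquad G_{t(\rho)}=\Gamma(\rho)-\rho\Gamma'(\rho).\tag{3}$$

**Lemma 1:** For all $z\ge0$ and $\theta>0$,

$$V(z)\le\theta z+D(\theta).\tag{4}$$

Moreover, $V(z(\theta))=\Gamma(\theta)$, where $z(\theta)=\int_\theta^\infty\beta_{t(\rho)}\,d\rho/\rho$.

*Proof:* Every plan satisfies

$$\operatorname{val}(\tau)-\theta\operatorname{cost}(\tau)=\int_0^\infty e^{-u}\big(G_{\tau(u)}-\theta e^u\beta_{\tau(u)}\big)\,du\le D(\theta),$$

which gives (4). The plan $\tau(u)=t(\theta e^u)$ achieves equality, so it is optimal for its own cost, which is $z(\theta)$. Its value is $\theta\int_\theta^\infty G_{t(\rho)}\rho^{-2}d\rho$. By (3), the integrand is $-(\Gamma(\rho)/\rho)'$, so the value is $\Gamma(\theta)$. ■

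## III. COMPLEXITY ANALYSIS FOR GIVEN CURVES

**Theorem 1:** For every $\epsilon>0$, it is NP-hard to approximate PTM$(\mathcal B,\mathcal G)$ within $\alpha(\mathcal B,\mathcal G)+\epsilon$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this ratio is unattainable in polynomial time even if each flow follows the unique minimum-hop path between its endpoints.

An algorithm can buy more or fewer nodes than the optimum by changing dates. We therefore need coverage instances that are hard at all sizes simultaneously. Feige, Lovász and Tetali obtained them from Feige's construction.

**Lemma 2 ([2], [3]):** For all $c,\eta>0$ there is a constant $h$ for which the following problem is NP-hard. Given an integer $k$ and a set system in which each point lies in at most $h$ sets, distinguish between:

- YES: some $k$ sets cover all points.
- NO: for every $1\le j\le ck$, any $j$ sets cover at most a fraction $1-(1-1/k)^j+\eta$ of the points.

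The bound $h$ reflects the constant numbers of provers and answers in the construction. We use it only for shortest paths.

We may assume that $k$ is large, since bounded $k$ is handled by exhaustive search. For $j\le ck$ we have $e^{-j/k}-(1-1/k)^j\le c/(2k)$, and for $j>ck$ we have $e^{-j/k}<e^{-c}$. After adjusting the constants, the NO case therefore reads:

$$\text{for every }j\ge0,\text{ any }j\text{ sets cover at most a fraction }1-e^{-j/k}+\eta.\tag{5}$$

A point in no set reveals a NO instance. By duplicating all sets, we may thus assume that each point lies in at least two.

The next lemma removes short cycles by the standard method of random sampling and deletion, which goes back to Erdős [4].

**Lemma 3:** In randomized polynomial time, such an instance can be converted into another one, again with each point in between $2$ and $h$ sets, whose incidence graph has no cycle through at most $2h$ points. With probability at least $2/3$, a YES instance yields a YES instance, and an instance satisfying (5) yields one satisfying (5) with $3\eta$ in place of $\eta$.

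*Proof:* Suppose there are $m$ sets. Make $M\ge2$ copies of each, and replace $k$ by $kM$. Put $C=\lceil\eta^{-2}\rceil$ and generate $CmM$ new points independently. Each new point picks a uniform old point and joins one uniform copy of every set containing it. In the YES case, all copies of the $k$ covering sets form a cover.

In the NO case, fix a collection $W$ containing a fraction $x_i$ of the copies of set $i$. The probability that $W$ covers a new point equals the expected old coverage when each set $i$ is chosen independently with probability $x_i$. By (5) and Jensen's inequality, this is at most $1-e^{-|W|/(kM)}+\eta$. By Hoeffding's inequality, the fraction covered by $W$ exceeds its mean by more than $\eta$ with probability at most $e^{-2mM}$. A union bound over the $2^{mM}$ collections gives failure probability below $0.1$.

A new point lies in two specified copies with probability at most $M^{-2}$. The expected number of cycles through $\ell$ points is therefore at most

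$$(CmM)^\ell(mM)^\ell M^{-2\ell}=(Cm^2)^\ell,$$

independently of $M$. Delete every point on a cycle with $\ell\le2h$. For a sufficiently large $M$, polynomial in $m$, Markov's inequality shows that with probability at least $0.9$ at most an $\eta$ fraction is deleted. This raises each covered fraction by at most $\eta$. ■

*Proof of Theorem 1:* Write $\alpha=\alpha(\mathcal B,\mathcal G)$. Choose $\beta\in\mathcal B$, a convex combination $g=\sum_i\pi_ig^i$ of members of $\mathcal G$ with positive rational weights, and a period $t$ such that $V(\beta_t)\le(\alpha+\epsilon/2)G_t$.

Take a set system with point set $E$. Create one node with prices $\beta$ for each set. For each point, lay a path through exactly the nodes whose sets contain it. On this path, place one flow with rates $\pi_ig^i/|E|$ for each $i$. Set $B=k\beta_t$.

In the YES case, upgrading the cover in period $t$ earns $G_t$. In the NO case, suppose a feasible schedule makes $ka_s$ upgrades in period $s$. Then $\sum_s\beta_sa_s\le\beta_t$, and (5) bounds its value by

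$$\sum_sg_s\big(1-e^{-(a_1+\dots+a_s)}+\eta\big)\le V(\beta_t)+\eta G_1.$$

For small $\eta$ this is below $(\alpha+\epsilon)G_t$, which proves the first claim.

For the second claim, apply Lemma 3 first and let the network be the union of the paths. No two paths share two nodes, so each link belongs to exactly one path. Suppose the endpoints of some path were joined by another route of no greater length. The network would then contain a cycle with fewer than $2h$ links.

This cycle does not lie within one path. Splitting it into maximal stretches that belong to a single path gives a closed non-backtracking walk in the incidence graph through fewer than $2h$ points. Such a walk contains a cycle, contradicting Lemma 3. ■

## IV. TIGHT APPROXIMATION FOR GIVEN CURVES

We run the cost-benefit greedy rule of Khuller, Moss and Naor [5] on (period, node) pairs. The rule is classical, and our contribution is its analysis.

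**Algorithm 1** Greedy$(S,P)$, with seed $S$ and price cap $P$

```
X ← S
while some upgrade of price at most P increases J(X) do
    among these, select y maximizing (J(X ∪ {y}) − J(X)) / b(y)
    if b(X) + b(y) > B then return X
    X ← X ∪ {y}
return X
```

**Algorithm 2** Seeded greedy, with $r=\lceil R\rceil$

```
for every set S of at most 3r upgrades with b(S) ≤ B do
    for every upgrade y do run Greedy(S, r·b(y))
return the best set found, keeping each node's earliest upgrade
```

**Theorem 2:** Let $\alpha=\alpha(\mathcal B,\mathcal G)$. On PTM$(\mathcal B,\mathcal G)$, Algorithm 2 earns at least $\alpha\cdot\mathrm{OPT}$ using $F(NT)^{3\lceil R\rceil+O(1)}$ arithmetic operations. If no price exceeds $\epsilon B$, where $0<\epsilon<1$, the single run Greedy$(\emptyset,\infty)$ earns at least $(1-\epsilon)\alpha\cdot\mathrm{OPT}$.

The usual analysis compares every greedy step with one optimal schedule. We instead keep the optimal *nodes* and choose their *dates* afresh at each step.

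Fix an optimal schedule $O$. Assign each flow that $O$ makes programmable to one earliest upgrade of $O$ on its path. Discard upgrades that receive no flow, which leaves $J(O)$ unchanged.

For $o=(t,n)\in O$, let $\beta^o$ be the price vector of node $n$, and let $g^o$ be the total rate vector of its assigned flows over all $T$ periods. Define $G^o,V_o,\Gamma_o,D_o$ from these curves. Call $v(o)=G^o_t$ the *credit* of $o$, and extend $v$ additively to subsets of $O$. Since $g^o$ is a positive multiple of a member of $\operatorname{conv}\mathcal G$,

$$v(O)=\mathrm{OPT},\qquad V_o(b(o))\ge\alpha\,v(o).\tag{6}$$

**Lemma 4:** Let $S,Q\subseteq O$ be disjoint, with $\beta^o_1\le P$ for all $o\in Q$. Let $X$ be the output of Greedy$(S,P)$. If $z_o\ge0$ and $\sum_{o\in Q}z_o\le b(X)-b(S)$, then

$$J(X)\ge v(S)+\sum_{o\in Q}V_o(z_o).$$

*Proof:* If $X=S$, all $z_o$ vanish and $J(S)\ge v(S)$. Otherwise, let $y_1,\dots,y_\ell$ be the added upgrades, with gains $\mu_i$ and densities $d_i=\mu_i/b(y_i)$. Submodularity gives $d_1\ge\dots\ge d_\ell>0$. Put $\theta=d_\ell$.

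For $\rho\ge\theta$, let $X_\rho=S\cup\{y_i:d_i>\rho\}$. This is an intermediate solution after which the algorithm selected an upgrade of density at most $\rho$. Hence every upgrade $y$ of price at most $P$ adds at most $\rho\,b(y)$ to $J(X_\rho)$.

Form $Y$ by moving each $o\in Q$ to a period $s(o)$ that maximizes $G^o_s-\rho\beta^o_s$, omitting it if $s(o)=T+1$. The set $Y$ may exceed the budget, but all its prices are at most $P$. Submodularity, monotonicity and the disjointness of the assigned flow sets give

$$J(X_\rho)+\rho\,b(Y)\ge J(X_\rho\cup Y)\ge J(S\cup Y)\ge v(S)+\sum_{o\in Q}G^o_{s(o)}.$$

Therefore

$$J(X_\rho)\ge v(S)+\sum_{o\in Q}\Gamma_o(\rho)\qquad(\rho\ge\theta).\tag{7}$$

Substitute $\rho=\theta e^u$ and integrate against $e^{-u}du$ over $[0,\infty)$. The upgrade $y_i$ belongs to $X_\rho$ exactly when $u<\ln(d_i/\theta)$, so the left side of (7) integrates to

$$J(S)+\sum_i\mu_i\Big(1-\frac{\theta}{d_i}\Big)=J(X)-\theta\big(b(X)-b(S)\big).$$

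It follows that $J(X)\ge v(S)+\sum_{o\in Q}\big(\theta z_o+D_o(\theta)\big)$. Inequality (4) completes the proof. ■

*Proof of Theorem 2:* The running time is immediate. If $|O|\le3r$, then $O$ is one of the seeds.

Otherwise, let $S$ consist of the $3r$ upgrades of $O$ with the largest credits. Let $K$ consist of the $r$ most expensive upgrades of $O\setminus S$, or all of them if there are fewer. Let $Q$ be the remainder. Then $v(K)\le v(S)/3$. Theorem 3 below, whose proof is independent of this section, gives $\alpha<3/4$. Hence

$$v(S)\ge\alpha\big(v(S)+v(K)\big).$$

It thus suffices to find a run with $J(X)\ge v(S)+\alpha v(Q)$. If $Q=\emptyset$, any run with seed $S$ will do.

Otherwise, let $p$ be the largest price in $Q$ and consider the cap $P=rp$. Every $o\in Q$ satisfies $\beta^o_1\le R\,b(o)\le P$, and $b(K)\ge P$. If the run ends because no upgrade of price at most $P$ has positive gain, then $J(X)\ge J(S\cup Q)\ge v(S)+v(Q)$. If it ends because of the budget, then

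$$b(X)-b(S)>B-b(S)-P\ge b(K)+b(Q)-P\ge b(Q).$$

Lemma 4 with $z_o=b(o)$, together with (6), gives the required bound.

For the last claim, Greedy$(\emptyset,\infty)$ either exhausts all positive gains and is optimal, or spends more than $(1-\epsilon)B$. In the latter case, apply Lemma 4 with $S=\emptyset$, $Q=O$ and $z_o=(1-\epsilon)b(o)$. Concavity gives $V_o(z_o)\ge(1-\epsilon)V_o(b(o))$, and (6) finishes the proof. ■

The exponent of Algorithm 2 is linear in $R$. This cannot be improved in general.

**Proposition 1:** Suppose that one price curve $\beta$ and one traffic curve $g$ are given as part of the input. Under the randomized Gap Exponential Time Hypothesis, no algorithm always attains $\alpha(\beta,g)$ in time $\phi(R)\cdot(\text{input size})^{o(R)}$, for any function $\phi$.

*Proof:* Under this hypothesis, Max $k$-Coverage has no $(1-1/e+\epsilon)$-approximation in time $\phi(k)\cdot(\text{input size})^{o(k)}$, for any $\phi$ and any constant $\epsilon>0$ [6, Corollary 2].

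Fix rational curves with threshold $\alpha_0>1-1/e$, which exist by Theorem 4. Fix an integer $C\ge4$ with $\alpha_0C/(C+1)>1-1/e$. Given $k$, scale the prices so that $\beta_T=2k$. Repeat each period $Ck$ times, and append one period with price $1$ and rate $g_T$. The new curves have $R=\Theta(k)$.

A copy of period $t$ has remaining traffic at most $(C+1)kG_t$. With budget $\beta_t$, running an old optimal plan on the first copies of the periods earns at least $CkV(\beta_t)$. For the appended period, spending its price $1$ in the first copy of period $T$ earns at least $Ckg_T(1-e^{-1/(2k)})\ge g_T$. The new threshold is therefore at least $\alpha_0C/(C+1)$.

Now encode a set system as in Theorem 1, with budget $k$. Only the appended period is affordable, so the instance is exactly Max $k$-Coverage. ■

## V. THE RANGE OF THE THRESHOLD

**Theorem 3:** Let $\beta$ be a price curve and $g$ a traffic curve.

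(a) $\alpha(\beta,g)=1-1/e$ if and only if some period $t$ satisfies both

$$\frac{\beta_s}{\beta_t}\ge\frac{G_s}{G_t}\quad\text{for all }s>t,\tag{8}$$

$$\frac{\beta_s}{\beta_t}\ge1+e\,\frac{G_s-G_t}{G_t}\quad\text{for all }s<t.\tag{9}$$

(b) $\alpha(\beta,g)<e^{-1/e}$.

(c) The supremum of $\alpha(\beta,g)$ over all horizons and rational price curves is $e^{-1/e}$, even for constant traffic.

*Proof of (a):* Equality holds exactly when, for some $t$, the $t$-th unit vector solves (1) with $z=\beta_t$. At that vector, the partial derivative of the objective in $a_s$ is $G_s/e$ for $s\ge t$, and $G_s-G_t+G_t/e$ for $s<t$. By concavity, the vector is optimal exactly when $s=t$ maximizes this derivative divided by $\beta_s$. Rearranging gives (8) and (9). ■

*Proof of (b):* Write $\alpha=\alpha(\beta,g)$ and $c=e^{1/e}$. For $t=t(\rho)$, definition (2) and inequality (4) give

$$\alpha G_t\le V(\beta_t)\le(\rho/c)\beta_t+D(\rho/c).$$

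This also holds for $t=T+1$. By (3), for all but finitely many $\rho>0$,

$$\alpha\big(\Gamma(\rho)-\rho\Gamma'(\rho)\big)\le-\frac{\rho\Gamma'(\rho)}{c}+D(\rho/c).\tag{10}$$

Let $\rho_0$ be the smallest zero of $\Gamma$. On $(\rho_0,c\rho_0)$, the left side is zero and the right side is positive.

Multiply (10) by $\rho^{e-2}$ and integrate over $(0,\infty)$. Put $I=\int_0^\infty\rho^{e-2}\Gamma(\rho)\,d\rho$, which is finite and positive. Integration by parts gives $-\int_0^\infty\rho^{e-1}\Gamma'(\rho)\,d\rho=(e-1)I$. Since $c^e=e$, we also have

$$\int_0^\infty\rho^{e-2}D(\rho/c)\,d\rho=I\int_0^\infty e^{-u}(ce^{-u})^{e-1}du=\frac{c^{e-1}}{e}I=\frac Ic.$$

Thus $\alpha eI<(e-1)I/c+I/c$, which says that $\alpha<1/c$. ■

*Proof of (c):* By continuity, real prices suffice. Let $g\equiv1$ and $T=\lfloor e^{5L}\rfloor$. Label each period by the number $j=G_t$ of periods remaining, and give it the price

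$$p(j)=j\exp\big((\ln j)^2/L\big).$$

The function $p$ increases on $[1,\infty)$. For $x>0$,

$$\frac{p(xj)}{p(j)}=x^{q(j)}\exp\big((\ln x)^2/L\big),\qquad q(j)=1+\frac{2\ln j}{L}\in[1,11].\tag{11}$$

Let $L\to\infty$ along a sequence on which the threshold tends to its lower limit, and let $j=j_L$ attain the minimum in (2). Passing to a subsequence, assume $q(j)\to q$. In each of three cases we give a plan of cost at most $p(j)$ and bound its value divided by $j$.

(i) *$q=1$.* Eventually $2j\le T$. Spend everything at label $2j$. By (11), the ratio tends to $2(1-e^{-1/2})>0.78$.

(ii) *$q=11$.* Here $j\to\infty$. Spend everything at label $\lfloor4j/5\rfloor$. The lower limit of the ratio is at least $\frac45\big(1-\exp(-(5/4)^{11})\big)>0.79$.

(iii) *$1<q<11$.* Both $j$ and $T/j$ tend to infinity. Put $\sigma=1-1/q$ and fix $U>0$. Let the plan send $u\in[0,U]$ to the label

$$\big\lfloor j\,\sigma^{-1/q}e^{-u/(q-1)}\big\rfloor,$$

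and send $u>U$ to the dummy period. For large $L$, these labels lie in $\{1,\dots,T\}$. By (11), the upper limit of the cost divided by $p(j)$ is at most $\int_0^U\sigma^{-1}e^{-u/\sigma}du<1$, so the plan is eventually feasible. Its value divided by $j$ tends to

$$\sigma^{-1/q}\int_0^Ue^{-u/\sigma}du=\sigma^\sigma\big(1-e^{-U/\sigma}\big).$$

Here $U$ is arbitrary, and $\sigma^\sigma\ge e^{-1/e}$.

In every case the lower limit of the threshold is at least $e^{-1/e}$. Together with (b), this proves (c). ■

## VI. GEOMETRIC PRICE DECLINE

When prices fall at a constant rate, the threshold is not monotone in that rate. Both slow and very fast declines leave it at $1-1/e$.

**Theorem 4:** Let $T\ge2$, $\beta_t=(1-\delta)^{t-1}$ and $g_t=\gamma^{t-1}$, where $0\le\delta<1$ and $1\le\gamma<e-1$. Then $\alpha(\beta,g)>1-1/e$ if and only if

$$\frac1{1+\gamma+\dots+\gamma^{T-1}}<\delta<\frac e{e+\gamma}.$$

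*Proof:* We determine which periods satisfy (8) and (9).

(i) *$t=1$.* Condition (8) for $s=2$ says that $\delta\le1/G_1$. This implies (8) for all $s$, because $G_{s+1}/G_s$ decreases in $s$.

(ii) *$t=T$.* Condition (9) for $s=T-1$ says that $(1-\delta)^{-1}\ge1+e/\gamma$, that is, $\delta\ge e/(e+\gamma)$. This implies (9) for all $s$, by Bernoulli's inequality and the bound $(G_s-G_T)/G_T\le(T-s)/\gamma$.

(iii) *$1<t<T$.* The conditions for $s=t+1$ and $s=t-1$ give

$$\delta\le\frac{g_t}{G_t}\le\frac1{1+\gamma},\qquad\frac\delta{1-\delta}\ge\frac e\gamma\cdot\frac{g_t}{G_t}.$$

Hence $\delta>0$ and $\gamma/(1+\gamma)\le1-\delta\le\gamma/e$. This contradicts $\gamma<e-1$. ■

The improvement survives when devices and flows evolve irregularly.

**Proposition 2:** Fix $T\ge4$. Suppose that in each period, each node's price drops by between 30% and 40%, and each flow grows by between 0% and 22%. These percentages may vary across nodes, flows and periods. This class of instances has threshold strictly above $1-1/e$.

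*Proof:* Normalize $\beta_1=g_1=1$. The admissible real curves form compact sets, and the traffic curves form a convex set. By continuity, it suffices to rule out (8) and (9) for each admissible pair.

Condition (8) gives $g_t/G_t\ge0.3$ for $t<T$, and this is trivial for $t=T$. It excludes $t=1$, since $g_1/G_1\le1/4$. For $t>1$, condition (9) would give

$$\frac23\ge\frac{\beta_{t-1}}{\beta_t}-1\ge\frac{e\,g_{t-1}}{G_t}\ge\frac{0.3\,e}{1.22}>0.668,$$

which is false. ■

Finally, we consider many short periods.

**Theorem 5:** Let $g\equiv1$ and $\beta_t=e^{-\eta(t-1)}$. As $\eta\to0$ with $\eta T\ge5$, the threshold $\alpha(\beta,g)$ tends to the unique $\alpha^*\in(0,1)$ with $H(\alpha^*)=\alpha^*$, where $H(p)=-p\ln p-(1-p)\ln(1-p)$. Numerically, $\alpha^*\approx0.6484$.

*Proof:* The function $H(p)-p$ is strictly concave. It vanishes at $0$, is positive near $0$ and is negative at $1$. Thus $\alpha^*$ exists and is unique.

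Label period $t$ by $x=\eta(T-t+1)$. After rescaling, its price is $e^x$ and its remaining traffic is $x$. Put

$$\ell=\ell(x)=\ln(1+e^{x-1})=\max_{0\le p\le1}\big(p(x-1)+H(p)\big).$$

Taking $p=\alpha^*$ shows that $\ell(x)\ge\alpha^*x$. Equality holds at $x^*=1+\ln\frac{\alpha^*}{1-\alpha^*}\approx1.61$.

For the upper bound, maximizing over all real labels gives $\Gamma(\rho)\le\max\{0,\ln(1/\rho)-1\}$. Inequality (4) with $\theta=e^{-1-\ell}$ yields

$$V(e^x)\le e^{x-1-\ell}+\int_0^\ell e^{-u}(\ell-u)\,du=e^{x-1-\ell}+\ell-1+e^{-\ell}=\ell.$$

Using labels that converge to $x^*$, we obtain $\limsup\alpha\le\alpha^*$.

For the lower bound, let $\eta<1$ and first suppose $x\le4$. Send $u\in[0,\ell]$ to the label obtained by rounding $1+\ell-u\in[1,5)$ down to a multiple of $\eta$, and send larger $u$ to the dummy period. This plan costs at most $e(e^\ell-1)=e^x$. Its value is at least

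$$(1-\eta)\int_0^\ell e^{-u}(1+\ell-u)\,du=(1-\eta)\ell\ge(1-\eta)\alpha^*x.$$

If $x>4$, spend everything at the label obtained by rounding $x-1$ down. The value is at least $(1-\eta)(x-1)(1-e^{-e})\ge0.7(1-\eta)x$. Hence $\alpha\ge(1-\eta)\alpha^*$. ■

## VII. NUMERICAL EVALUATION

We evaluate the threshold for the curves used in [1], namely $T=5$, $\delta=0.4$ and $\gamma=1.22$. The maximizer $t(\rho)$ takes the values $1,2,3,4,6$, changing at $\rho\approx2.5$, $5.083$, $10.336$ and $18.663$. Lemma 1 then gives Table I.

**TABLE I.** The threshold for a five-year migration

| $t$ | $\beta_t$ | $G_t$ | $V(\beta_t)$ | $V(\beta_t)/G_t$ |
|---|---|---|---|---|
| 1 | 1 | 7.740 | 5.674 | 0.733 |
| 2 | 0.6 | 6.740 | 4.615 | 0.685 |
| 3 | 0.36 | 5.520 | 3.568 | **0.646** |
| 4 | 0.216 | 4.031 | 2.608 | 0.647 |
| 5 | 0.1296 | 2.215 | 1.819 | 0.821 |

Unless P = NP, the best polynomial-time ratio for these curves is therefore about $0.646$, against the previous guarantee of $0.632$. By Theorem 4, a strict gain occurs for annual drops between about 12.9% and 69.0%.

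Here $\lceil R\rceil=8$, so the enumeration in Algorithm 2 is of theoretical interest only. The single greedy run is the practical method, and its guarantee approaches the same value when the budget buys many routers.

## VIII. RELATED WORK

**SDN Upgrading:** Coverage formulations of one-period deployment appear in [7], [8], and migration schedules were studied in [9]. The PTM model is due to [1], which applies the rounding method of [10]. Since $J$ is a coverage function, [5] also applies and removes the $\epsilon$. We know of no earlier guarantee above $1-1/e$ that exploits the price curve. Table II summarizes the comparison.

**TABLE II.** Guarantees for multi-period PTM with arbitrary paths

| Reference | Ratio | Matching hardness |
|---|---|---|
| [1], using [10] | $1-1/e-\epsilon$ | proved with $T=1$ |
| [5], applied to pairs | $1-1/e$ | proved with $T=1$ |
| This work, for fixed families with $R<\infty$ | $\alpha(\mathcal B,\mathcal G)$ | for each such family |

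**Beyond $1-1/e$:** Better ratios are known when each point lies in few sets [11] or the objective has bounded curvature [12]. Those results restrict how sets overlap, whereas we leave the paths arbitrary. Bienkowski et al. [13] recently beat the greedy ratio for incremental submodular maximization. They compare prefixes of one ordering with the optimum for each cardinality, and their algorithm is not polynomial-time.

**Greedy Analyses:** The closest technique is that of Feige, Immorlica, Mirrokni and Nazerzadeh [14]. They analyze a greedy rule for revenue minus cost by decomposing an optimal solution. For $T=1$ and $\theta\beta_1\le G_1$, our function

$$D(\theta)=G_1-\theta\beta_1-\theta\beta_1\ln\frac{G_1}{\theta\beta_1}$$

is the expression in their guarantee. Lemma 4 adds the repeated re-dating of the optimum in (7). The use of an enumerated seed to pay for the final rejected item comes from [5].

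**Timing Aspect:** Bansal, Batra, Farhadi and Tetali [15] spread fractional solutions over time for min sum set cover and obtain tight greedy ratios for its $\ell_p$ versions. Our plans are similar in spirit to their kernels. Hardness at all sizes has been converted into tight bounds for other covering objectives in [3], [15], [16], and the first part of Theorem 1 follows that pattern. Those problems have no budget shared among differently priced periods.

## IX. CONCLUSION

For fixed families of curves with bounded price ratio, the approximability of programmable traffic maximization is given exactly by (2), unless P = NP. Falling prices can lift it above $1-1/e$, and they do so for the curves evaluated in [1]. They can bring it arbitrarily close to $e^{-1/e}$, but never to that value. Our analysis assumes that future prices and rates are known, and it does not address the traffic-engineering or cost-minimization objectives of [1].

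## REFERENCES

[1] K. Poularakis, G. Iosifidis, G. Smaragdakis, and L. Tassiulas, "Optimizing gradual SDN upgrades in ISP networks," *IEEE/ACM Trans. Netw.*, vol. 27, no. 1, 2019.

[2] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[3] U. Feige, L. Lovász, and P. Tetali, "Approximating min sum set cover," *Algorithmica*, vol. 40, no. 4, 2004.

[4] P. Erdős, "Graph theory and probability," *Canad. J. Math.*, vol. 11, 1959.

[5] S. Khuller, A. Moss, and J. Naor, "The budgeted maximum coverage problem," *Inf. Process. Lett.*, vol. 70, no. 1, 1999.

[6] P. Manurangsi, "Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem)," in *Proc. SODA*, 2020. arXiv:1910.11850.

[7] B. Kar, E. H.-K. Wu, and Y.-D. Lin, "The budgeted maximum coverage problem in partially deployed software defined networks," *IEEE Trans. Netw. Service Manag.*, vol. 13, no. 3, 2016.

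[8] H. Xu et al., "Incremental deployment and throughput maximization routing for a hybrid SDN," *IEEE/ACM Trans. Netw.*, vol. 25, no. 3, 2017.

[9] M. Caria, A. Jukan, and M. Hoffmann, "A performance study of network migration to SDN-enabled traffic engineering," in *Proc. IEEE GLOBECOM*, 2013.

[10] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding via exchange properties of combinatorial structures," in *Proc. FOCS*, 2010.

[11] A. Ageev and M. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[12] M. Sviridenko, J. Vondrák, and J. Ward, "Optimal approximation for submodular and supermodular optimization with bounded curvature," *Math. Oper. Res.*, vol. 42, no. 4, 2017.

[13] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz, "Incremental submodular maximization: Better than greedy," arXiv:2606.28558, 2026.

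[14] U. Feige, N. Immorlica, V. S. Mirrokni, and H. Nazerzadeh, "PASS approximation: A framework for analyzing and designing heuristics," *Algorithmica*, vol. 66, 2013.

[15] N. Bansal, J. Batra, M. Farhadi, and P. Tetali, "Improved approximations for min sum vertex cover and generalized min sum set cover," in *Proc. SODA*, 2021. arXiv:2007.09172.

[16] J. Cardinal, S. Fiorini, and G. Joret, "Tight results on minimum entropy set cover," *Algorithmica*, vol. 51, 2008.
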